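# BI-LIPSCHITZ STABILITY OF EFFICIENT SETS IN GENERIC SMOOTH VECTOR SET-VALUED OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-dimensional vector set-valued optimization problems that are built by semialgebraic operations from $C^\infty$ data on a compact ball and have bounded feasible and image sets. Near each datum in an open dense set, the efficient sets of any two problems are carried onto each other by a bi-Lipschitz homeomorphism of the ambient space. Its difference from the identity has Lipschitz norm at most a constant times a $C^r$ distance between the data. The result holds for every bounded solution concept given by a first-order formula, and it is false for $C^1$ diffeomorphisms. On a residual set of data it yields an exact formula for the Fréchet coderivative at every dual vector.

## 1. INTRODUCTION

The solution of a vector optimization problem is a set, so sensitivity analysis must describe how a set moves with the data. Tanino [26] approached this question with contingent derivatives. Huy, Mordukhovich and Yao [15] and Chuong and Yao [5] used coderivatives. Xue, Li, Liao and Yao [30] corrected the latter formulas and extended them to set-valued objectives. Their formulas apply to uniformly positive dual vectors and rest on local upper Lipschitzian selections of auxiliary maps. Later, Xue [29] treated arbitrary dual vectors and the Aubin property. Bao and Cao [3] obtained second-order formulas under uniform Henig efficiency and an error bound.

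These results concern one efficient point and assume some regularity there. They leave open whether, for a typical problem, selections through all efficient points can be fitted together into a deformation of the whole efficient set.

Typical smooth problems were studied by Smale [25]. De Melo [7] and Wan [28] stratified their sets of local Pareto optima, and Wan showed that the stratifications persist under perturbation. Generically, local optimality is decided by a jet at one point. Global efficiency compares several points, which may collide.

More is known for finitely many parameters. Daniilidis and Pang [6] proved generic Lipschitz continuity of closed-valued semialgebraic maps. Generic bi-Lipschitz triviality of such families is due to Mostowski [21] in the complex case and Parusiński [22] in the real case; see also Valette [27]. Grigoriev [13] and Le Gal [18] showed that a generic smooth function generates an o-minimal structure. These results do not control a neighborhood in a function space, which is infinite-dimensional and contains data that are not tame.

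In this paper, we obtain such control. Let $X(p)\subset\mathbb R^k$ be a bounded set defined by a first-order formula from a $C^\infty$ map $p$ on a compact ball. It may be an efficient frontier, an efficient solution set, or the solution set of a problem with any finite number of levels. Theorem 3.1 states that, for $\bar p$ in an open dense set and all $p,p'$ near $\bar p$,

$$X(p')=H(X(p)),\qquad \|H-\mathrm{id}\|_{\rm Lip}\le L\|p'-p\|_r,$$

where $H$ is a bi-Lipschitz homeomorphism of $\mathbb R^k$ and $r,L$ depend on $\bar p$. An estimate in the Hausdorff distance allows components, holes and cusps to appear or vanish. The present estimate excludes this, and it preserves all distances within the set up to a factor $1+O(\|p'-p\|_r)$. We assume no convexity, proper efficiency, domination property or closedness of $X(p)$.

The proof has two parts. First we remove universal quantifiers, uniformly on a neighborhood of a generic datum. This part follows the scheme of Gabrielov's complement theorem [11], as presented in [9]. Applying transversality to divided differences of a generic function is close to Grigoriev's approach [13], and Kergin interpolation was used for colliding points in [1]. Then we move finitely many points at a time, and we assemble these motions by the finiteness principle for Lipschitz selections of Fefferman and Shvartsman [10].

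Section 2 contains the definitions and the known results that we use. In Section 3, we carry out the two parts of the proof, show that $H$ cannot be taken of class $C^1$, and compute coderivatives. We end with problems under operator constraints.

Throughout, $B\subset\mathbb R^d$ is a closed ball and $P=C^\infty(B,\mathbb R^l)$ is the Fréchet space defined by the increasing $C^r$ norms $\|\cdot\|_r$. Elements of $P$ are extended to $\mathbb R^d$ by a fixed continuous linear extension operator [24]. We write $\mathcal P_r$ for the polynomial maps of degree less than $r$, $|\cdot|$ for Euclidean norms, and $\|v\|_{\rm Lip}=\sup|v|+\operatorname{Lip}v$.

*Prevalence* is understood as in [14]. A Borel set $G\subset P$ is prevalent if, for some $r$ and every $p\in P$, one has $p+q\in G$ for almost all $q\in\mathcal P_r$. Countable intersections and supersets of prevalent sets are prevalent, and prevalent sets are dense.

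## 2. BASIC DEFINITIONS AND PRELIMINARIES

**Definition 2.1.** [20]. The *Fréchet normal cone* $\hat N(\bar x,A)$ to a subset $A$ of a Banach space at $\bar x\in A$ consists of all $x^*$ such that $\langle x^*,x-\bar x\rangle\le o(\|x-\bar x\|)$ for $x\in A$. The *Fréchet coderivative* of a set-valued map $G$ is

$$\hat D^*G(\bar x,\bar y)(y^*)=\{x^*\mid (x^*,-y^*)\in\hat N((\bar x,\bar y),\operatorname{gph}G)\}.$$

**Definition 2.2.** A map $X:P\rightrightarrows\mathbb R^k$ is *definable* if the relation $x\in X(p)$ is given by a finite formula built from polynomial inequalities and relations

$$b\in B\ \text{ and }\ a=\partial^\alpha p(b) \tag{1}$$

by means of "and", "or", "not" and quantifiers over real variables.

For nodes $\mathbf b=(b_1,\dots,b_N)$ in $\mathbb R^d$, not necessarily distinct, the *Kergin interpolant* of $p$ is

$$\Pi_{\mathbf b}p(z)=\sum_{\nu=1}^N\int_{\sigma_\nu}\nabla^{\nu-1}p(t_1b_1+\dots+t_\nu b_\nu)(z-b_1,\dots,z-b_{\nu-1})\,dt.$$

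Here $\sigma_\nu=\{t\in\mathbb R^\nu_+\mid\sum t_i=1\}$ carries the uniform measure of mass $1/(\nu-1)!$. The map $\mathbf b\mapsto\Pi_{\mathbf b}p$ is smooth and, with its derivatives, depends continuously on $p$. For $\mathbf b\in B^N$ we have $|\Pi_{\mathbf b}p|\le c_N\|p\|_N$. On each $\mathcal P_r\times B^N$, the interpolant is a polynomial in $(p,\mathbf b)$ with rational coefficients.

**Proposition 2.1.** [16, 19]. *The operator $\Pi_{\mathbf b}$ is a linear projector onto $\mathcal P_N$ and does not depend on the order of the nodes. It gives the Taylor polynomial when all nodes coincide. If $\mathbf b'$ is a subtuple of $\mathbf b$, then $\Pi_{\mathbf b'}\Pi_{\mathbf b}=\Pi_{\mathbf b'}$.*

For two $N$-tuples it follows that

$$\Pi_{\mathbf b'}p-\Pi_{\mathbf b}p=(\Pi_{\mathbf b'}-\Pi_{\mathbf b})\,\Pi_{(\mathbf b,\mathbf b')}p. \tag{2}$$

Letting $\mathbf b'\to\mathbf b$, we see that the derivative of $\Pi_{\mathbf b}p$ with respect to the nodes is a polynomial function of $\mathbf b$ and $\Pi_{(\mathbf b,\mathbf b)}p$.

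We use the following standard facts of semialgebraic geometry [4, 8]: quantifier elimination, semialgebraic choice, and the inequality $\dim(\operatorname{cl}\Sigma\setminus\Sigma)<\dim\Sigma$. A closed semialgebraic set has a finite Whitney stratification by $C^\infty$ semialgebraic manifolds, compatible with any finitely many semialgebraic subsets. It is also the zero set of a nonnegative semialgebraic $C^1$ function. Three further results are needed.

**Proposition 2.2.** (Thom–Mather; see [12, Chapters I and II]). *Let $A$ be a closed Whitney stratified subset of a smooth manifold.*

(i) *The preimage of $A$ under a smooth map transversal to all strata is Whitney stratified by the preimages of the strata.*

(ii) *If $A$ is compact, every stratum has finitely many connected components.*

(iii) *Let a smooth function into an open interval $J$ be proper on $A$ and a submersion on each stratum. Then $A$ is homeomorphic over $J$ to the product of $J$ and one fiber, by a homeomorphism preserving the strata.*

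**Proposition 2.3.** (Puiseux's theorem with parameters [23]). *Let $O$ be a nonempty open semialgebraic set and let $u$ be a bounded semialgebraic map on $O\times(0,1)$. There are an open ball $O'\subset O$, $\delta>0$ and an integer $\nu\ge1$ such that $u(p,t^\nu)$ extends from $O'\times(0,\delta)$ to an analytic map on $O'\times(-\delta,\delta)$.*

**Proposition 2.4.** [10]. *For every $k$ there is $\gamma$ with the following property. Let $V$ assign a nonempty compact convex subset of $\mathbb R^k$ to each point of a metric space. If $V$ has a $\lambda$-Lipschitz selection on every set of at most $2^k$ points, then it has a $\gamma\lambda$-Lipschitz selection on the whole space.*

## 3. MAIN RESULTS

Let $K\subset\mathbb R^m$ be a pointed convex semialgebraic cone. We consider the problem

$$\operatorname{Min}_K\{F(p,x)\mid x\in C(p)\}, \tag{3}$$

where $p\mapsto C(p)\subset\mathbb R^n$ and $p\mapsto\operatorname{gph}F(p,\cdot)$ are definable. An example is $F(p,x)=\Phi(x,p(x))$ for $x\in B$, with $\Phi$ a semialgebraic set-valued map. Put $\bar F(p)=F(p,C(p))$. The efficient point map and the efficient solution map are

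$$\mathcal F(p)=\{y\mid (y-K)\cap\bar F(p)=\{y\}\},\qquad S(p)=\{x\in C(p)\mid F(p,x)\cap\mathcal F(p)\ne\emptyset\}.$$

Both are definable, as are the solution maps for Kuroiwa's set relations [17]. Since $S$ can serve as the constraint map of another problem, multilevel problems are included. We therefore work with arbitrary definable maps.

Fix a countable field $\Bbbk\subset\mathbb R$ containing the coefficients that define $B$ and the formulas under consideration. Quantifier elimination preserves definability over $\Bbbk$. By adjoining countably many numbers, and repeating this countably many times, we may assume that the stratifications and $C^1$ functions of Section 2 can be chosen over $\Bbbk$ whenever the given sets are defined over $\Bbbk$. All sets denoted by $\Sigma$ below are semialgebraic over $\Bbbk$.

For $u=(\mathbf b,x)\in(\mathbb R^d)^N\times\mathbb R^k$, let $\mathbf b^i$ consist of $i$ copies of $\mathbf b$, and put

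$$j_p^i(u)=(\Pi_{\mathbf b^i}p,\,u),\qquad \pi(u)=x.$$

We often omit the superscript $i$. By Proposition 2.1, $j^i_p(u)$ is a polynomial function of $j^{i'}_p(u)$ when $i'\ge i$. By (2), the derivative $dj^i_p(u)$ is a polynomial function of $j^{2i}_p(u)$.

A *basic map* has the form

$$Z(p)=(j^i_p)^{-1}(\Sigma),\qquad \Sigma\subset\mathcal P_{iN}\times B^N\times\mathbb R^k. \tag{4}$$

It is *bounded* if $x$ is bounded on $\Sigma$. We call $\bar p$ *generic* if, for all $N,k,i$, the map $j^i_{\bar p}$ is transversal to every smooth manifold $\Sigma$ as in (4).

**Proposition 3.1.**

(i) *The generic data form a prevalent $G_\delta$ subset of $P$.*

(ii) *Let $\bar p$ be generic and let $Z$ in (4) be bounded. There is a convex open neighborhood $U$ of $\bar p$ such that the sets $Z(p)$, $p\in U$, have finitely many components and are either all empty or all nonempty. They vary continuously in the Hausdorff distance along each segment in $U$. If $\Sigma$ is a smooth manifold, then $j_p$ is transversal to $\Sigma$ for all $p\in U$.*

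*Proof.* (i) Fix a manifold $\Sigma$ and $p\in P$. The map $(q,u)\mapsto j_p(u)+(q,0)$, where $q\in\mathcal P_{iN}$, is a diffeomorphism. By Sard's theorem, $j_p+(q,0)$ is transversal to $\Sigma$ for almost every $q$. On $B^N\times\mathbb R^k$ this map agrees with $j_{p+q}$, together with its derivative. Transversality at all points of a compact subset of $\Sigma$ is an open condition on $p$. Hence transversality to $\Sigma$ holds on a prevalent $G_\delta$ set. There are only countably many $\Sigma$.

(ii) Take a Whitney stratification of $\operatorname{cl}\Sigma$ compatible with $\Sigma$. The sets $j_p^{-1}(\operatorname{cl}\Sigma)$ are closed and lie in a fixed compact set. Suppose that transversality to some stratum fails at points $u_\nu$ for data $p_\nu\to\bar p$. Pass to a subsequence along which the stratum is fixed and both $u_\nu$ and the tangent spaces converge. Whitney's condition (a) then contradicts the transversality of $j_{\bar p}$ at the limit point.

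Thus $j_p$ is transversal to all strata for $p$ in a convex open neighborhood $U$ of $\bar p$. This gives the last assertion, and Proposition 2.2(i), (ii) gives the finiteness of the number of components.

For $p,p'\in U$, put $p_s=p+s(p'-p)$, and choose an open interval $J\supset[0,1]$ on which $p_s\in U$. The set

$$\{(s,u)\mid s\in J,\ j_{p_s}(u)\in\operatorname{cl}\Sigma\}$$

is Whitney stratified. Its projection to $J$ is proper, and it is a submersion on each stratum because every $j_{p_s}$ is transversal. Proposition 2.2(iii) gives a trivialization preserving the sets $Z(p_s)$. It is uniformly continuous over $[0,1]$, which proves the remaining assertions. ∎

We now fix a generic $\bar p$. Statements about maps are meant for all $p$ in a neighborhood of $\bar p$, which may be shrunk finitely many times. By Proposition 3.1, bounded basic maps that are empty at $\bar p$ can be discarded.

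A bounded basic map is a *basic manifold* if $\Sigma$ is a smooth manifold. Its values are manifolds of dimension $e=\dim\Sigma-\dim\mathcal P_{iN}$. Put

$$\partial Z(p)=j_p^{-1}(\operatorname{cl}\Sigma\setminus\Sigma).$$

Both $\partial Z(p)$ and $Z(p)\cup\partial Z(p)$ are compact, and $\partial Z$ is a finite union of basic manifolds of dimension less than $e$.

The tangent space $T_uZ(p)$ is a semialgebraic function of $j^{2i}_p(u)$. Hence semialgebraic conditions on $j^i_p(u)$, $dj^i_p(u)$ and $T_uZ(p)$ define basic subsets of $Z$. Given finitely many such subsets, we can stratify the corresponding semialgebraic sets at a common order. This partitions $Z$ into basic manifolds, each contained in or disjoint from each given subset. The pieces of dimension $e$ are open in $Z$.

A map $X:P\rightrightarrows\mathbb R^k$ is *elementary* if $X=\pi Z$ near $\bar p$ for some basic map $Z$. It is *bounded* if $Z$ can be taken bounded. Elementary maps are closed under finite unions, intersections and products: concatenate the nodes and use Proposition 2.1. They are also closed under images and preimages by semialgebraic maps over $\Bbbk$, since $\Pi_{\mathbf b^i}p$ does not depend on $x$. Applying $t\mapsto t/(1+|t|)$ to each coordinate makes any elementary map bounded. In particular, its values have finitely many components.

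We call a basic manifold of dimension $e$ *immersed* if some $e$ of the coordinates of $x$ define a local diffeomorphism $Z(p)\to\mathbb R^e$.

**Proposition 3.2.** *Let $X$ be a bounded elementary map.*

(i) *$X$ is a finite union of maps $\pi Z$ with $Z$ immersed.*

(ii) *$X$ is a finite union of differences $Y\setminus Y'$, where $Y$ and $Y'$ are bounded elementary maps with compact values.*

*Proof.* (i) We may assume that $X=\pi Z$ for a basic manifold $Z$. We use induction on its dimension $e$, the case $e=0$ being trivial.

Let $\psi\ge0$ be a semialgebraic $C^1$ function with zero set $\operatorname{cl}\Sigma\setminus\Sigma$. Put $\phi_0=\psi\circ j_p$, and let $\phi_1,\dots,\phi_\mu$ be all the coordinates of $u$. Partition $Z$ compatibly with the ranks on $T_uZ(p)$ of all projections onto sets of $x$-coordinates, and with the sets

$$Z_\nu(p)=\{u\in Z(p)\mid d\phi_\nu(u)=0\text{ on }T_uZ(p)\cap\ker\pi\},\qquad 0\le\nu\le\mu.$$

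The induction hypothesis applies to pieces of dimension less than $e$. The open pieces on which $\pi$ has rank $e$ are immersed. It suffices to show that the images of these two kinds of pieces cover $X$.

Let $x\in X(p)$. For $\delta>0$, the part of $Z(p)$ where $\phi_0\ge\delta$ is compact. Hence $(\phi_0,\dots,\phi_\mu)$ has a lexicographic maximizer $u$ on $Z(p)\cap\pi^{-1}(x)$. Suppose that $u$ lies in an open piece on which $\pi$ has rank less than $e$. By the constant rank theorem, a neighborhood of $u$ in the fiber is a connected manifold $W$ of positive dimension, contained in that piece.

Since $u$ maximizes $\phi_0$ on $W$, we have $u\in Z_0(p)$. The whole piece therefore lies in $Z_0(p)$, and $\phi_0$ is constant on $W$. Then $u$ maximizes $\phi_1$ on $W$, so $\phi_1$ is constant on $W$ for the same reason. Continuing, we find that all coordinates are constant on $W$, a contradiction.

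(ii) By (i), let $X=\pi Z$ with $Z$ immersed of dimension $e$. Put $Y=\pi(Z\cup\partial Z)$ and $Y'=\pi(\partial Z)$. Then

$$X=(Y\setminus Y')\cup(X\cap Y').$$

If $e=0$, then $Y'$ is empty. Otherwise $Y'(\bar p)$ has Hausdorff dimension less than $e$, so the nonempty immersed manifolds given by (i) for $X\cap Y'$ have dimension less than $e$. Induction completes the proof. ∎

The next proposition transfers statements from $\bar p$ to all nearby data, whether or not these are generic.

**Proposition 3.3.** *The complement of an elementary map is elementary. Consequently, every map definable over $\Bbbk$ is elementary. Every statement without free real variables that is built from elementary maps by connectives and real quantifiers has a constant truth value near $\bar p$.*

*Proof.* We use induction on the dimension $k$ of the target space. For $k=0$, elementary maps are constant near $\bar p$ by Proposition 3.1. Let $k\ge1$. By the change of variables above, it suffices to treat bounded maps.

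*Step 1.* Let $Z$ be immersed of dimension $e<k$, with coordinate projection $\tau:Z(p)\to\mathbb R^e$. We show that the fibers of $\tau$ on $Z(\bar p)$ have bounded cardinality.

The set $\tau(\partial Z(\bar p))$ is compact and null. By induction, its complement is the value of an elementary map, so it has finitely many components. Over this complement, $\tau$ is a proper local diffeomorphism. The number of preimages is therefore finite and constant on each component, and hence at most some $M$. A fiber with $M+1$ points would give at least $M+1$ preimages over an open set. Thus the bound holds everywhere.

*Step 2.* Let $Y:P\rightrightarrows\mathbb R^k$ be elementary. Suppose that a coordinate projection onto $\mathbb R^e$, $e<k$, has at most $M$ points in each fiber on $Y(\bar p)$. The existence of a fiber with $M+1$ points is an elementary condition. By the case $k=0$, it is false for all $p$ near $\bar p$.

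The points of $\mathbb R^e$ with at least $\nu$ preimages in $Y(p)$ form an elementary map. By induction, so do the points with exactly $\nu$ preimages. Now $x\notin Y(p)$ if and only if, for some $\nu\le M$, its projection has exactly $\nu$ preimages and there exist $\nu$ distinct preimages different from $x$. Hence the complement of $Y$ is elementary.

Together with Step 1 and Proposition 3.2(i), this settles every bounded elementary map whose value at $\bar p$ has empty interior.

*Step 3.* It remains to treat $X=\pi Z$ with $Z$ immersed of dimension $k$. Then $X(p)$ is open and its boundary lies in $\pi(\partial Z(p))$. Write $x=(x',t)\in\mathbb R^{k-1}\times\mathbb R$.

Partition $\partial Z$ into basic manifolds of two kinds. On those of the first kind, the projection to $x'$ is a local diffeomorphism. On those of the second kind, it has rank less than $k-1$ everywhere. Let $Y$ be the union of the $\pi$-images of the first kind. Let $E$ be the union of the images in $\mathbb R^{k-1}$ of the second kind.

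By Sard's theorem, $E(\bar p)$ is null. Step 2 therefore applies to $X\cap(E\times\mathbb R)$, and $(E\times\mathbb R)\setminus X$ is elementary.

By Steps 1 and 2, the fibers of $Y(p)$ over $\mathbb R^{k-1}$ have at most $M$ points, for some $M$. A fiber with $\nu$ points divides the line into $2\nu+1$ points and open intervals. Let $G_{\nu\mu}(p)$ consist of all $(x',t)$ such that $x'\notin E(p)$, the fiber over $x'$ has exactly $\nu$ points, and $t$ lies in the $\mu$-th of these parts. These finitely many maps are elementary, by induction and Step 2.

For $x'\notin E(p)$, each part is contained in or disjoint from the fiber of $X(p)$. Hence

$$G_{\nu\mu}\setminus X=G_{\nu\mu}\setminus\big(\operatorname{pr}_{x'}(G_{\nu\mu}\cap X)\times\mathbb R\big),$$

which is elementary by induction. These sets and $(E\times\mathbb R)\setminus X$ make up the complement of $X$.

Finally, polynomial inequalities are elementary. So are the relations (1), by taking $N=1$ and $i=|\alpha|+1$. The other assertions follow by induction on formulas and the case $k=0$. ∎

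We next show that finitely many points can follow a perturbation with relative velocities proportional to their distances.

**Proposition 3.4.** *Let $W:P\rightrightarrows(\mathbb R^k)^M$ be a bounded elementary map whose values consist of tuples of distinct points. There are $r$, $\kappa_0$ and a neighborhood $U$ of $\bar p$ with the following property. For $p\in U$, $g\in P$ and $\mathbf x\in W(p)$, there is a smooth curve $\mathbf x(s)\in W(p+sg)$, defined near $s=0$, such that $\mathbf x(0)=\mathbf x$ and, for all $\alpha,\beta$,*

$$|\dot x_\alpha(0)|\le\kappa_0\|g\|_r,\qquad |\dot x_\alpha(0)-\dot x_\beta(0)|\le\kappa_0\|g\|_r\,|x_\alpha-x_\beta|. \tag{5}$$

*Proof.* We may assume that $W=\pi Z$ for a basic manifold (4). Put $r=iN$. For $u=(\mathbf b,\mathbf x)\in Z(p)$, call $\dot u=(\dot{\mathbf b},\dot{\mathbf x})$ a *lift* of $q\in\mathcal P_r$ if

$$(q,0)+dj_p(u)\dot u\in T_{j_p(u)}\Sigma.$$

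Lifts exist by transversality. The set $\{(s,u)\mid j_{p+sg}(u)\in\Sigma\}$ is a manifold near $s=0$. A vector $(1,\dot u)$ is tangent to it at $(0,u)$ exactly when $\dot u$ is a lift of $\Pi_{\mathbf b^i}g$. Every such lift is therefore the velocity of a curve $u(s)\in Z(p+sg)$.

Let $\kappa(p,u)$ be the infimum of the numbers $\kappa$ such that every $q\in\mathcal P_r$ has a lift with

$$|\dot x_\alpha|\le\kappa|q|,\qquad |\dot x_\alpha-\dot x_\beta|\le\kappa|q|\,|x_\alpha-x_\beta|\quad\text{for all }\alpha,\beta. \tag{6}$$

Since $|\Pi_{\mathbf b^i}g|\le c_r\|g\|_r$, it suffices to bound $\kappa(p,u)$ uniformly for $p$ near $\bar p$. The relation "$u\in Z(p)$ and $\kappa(p,u)>t$" is basic in $(u,t)$. By Proposition 3.3, an integer bound valid at $\bar p$ remains valid nearby.

Suppose then that $\kappa(\bar p,\cdot)$ is unbounded. By Proposition 3.3 again, $\kappa(p,\cdot)$ is unbounded for every $p$ near $\bar p$. Polynomials are dense in $P$, so this holds on an open ball $O\subset\mathcal P_{r'}$ for some $r'\ge r$. Over $O$, both $Z$ and $\kappa$ are semialgebraic. Choose a semialgebraic map $u(p,t)\in Z(p)$ with

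$$\kappa(p,u(p,t))>1/t,\qquad p\in O,\quad 0<t<1. \tag{7}$$

By Proposition 2.3, after shrinking $O$ and replacing $t$ by a power, we may assume that $u$ extends analytically across $t=0$. Inequality (7) still holds.

For $\alpha\ne\beta$, the analytic map $x_\alpha-x_\beta$ is not identically zero. Hence

$$x_\alpha(p,t)-x_\beta(p,t)=t^{n_{\alpha\beta}}w_{\alpha\beta}(p,t),$$

with $w_{\alpha\beta}$ analytic and $w_{\alpha\beta}(\cdot,0)\not\equiv0$. Choose $p_0\in O$ at which all $w_{\alpha\beta}(p_0,0)$ are nonzero.

Differentiate the relation $j_p(u(p,t))\in\Sigma$ at $p_0$ in a direction $q\in\mathcal P_r$. Since $\Pi_{\mathbf b^i}q=q$, the vector $\partial_pu(p_0,t)q$ is a lift of $q$. It is $O(|q|)$ uniformly for small $t>0$, and

$$\frac{|\partial_p(x_\alpha-x_\beta)(p_0,t)q|}{|(x_\alpha-x_\beta)(p_0,t)|}=\frac{|\partial_pw_{\alpha\beta}(p_0,t)q|}{|w_{\alpha\beta}(p_0,t)|}=O(|q|).$$

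Thus (6) holds with a constant independent of small $t$, contrary to (7). ∎

We can now state the main theorem.

**Theorem 3.1.** *Let $X_1,\dots,X_c:P\rightrightarrows\mathbb R^k$ be definable maps with bounded values. There is an open, dense and prevalent set $\mathcal G\subset P$ such that every $\bar p\in\mathcal G$ admits $r\in\mathbb N$ and $\varepsilon,L>0$ with the following property. If $p,p'\in P$ satisfy $\|p-\bar p\|_r<\varepsilon$ and $\|p'-\bar p\|_r<\varepsilon$, there is a bi-Lipschitz homeomorphism $H$ of $\mathbb R^k$ such that*

$$H(X_\nu(p))=X_\nu(p')\quad(1\le\nu\le c),\qquad \|H-\mathrm{id}\|_{\rm Lip}\le L\|p'-p\|_r. \tag{8}$$

*In particular, this applies to each of the maps $\mathcal F$ and $S$ of problem (3) when its values are bounded.*

*Proof.* The set of $\bar p$ with the stated property is open. By Proposition 3.1(i), it suffices to treat a generic $\bar p$. By Proposition 3.3, the $X_\nu$ are elementary and their values lie in a fixed ball for $p$ near $\bar p$. We prove (8) for any finite family of bounded elementary maps. By Proposition 3.2(ii), it is enough to do so for finitely many such maps $Y_\nu$ with nonempty compact values.

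For $M\le2^k$ and nonempty index sets $I_1,\dots,I_M$, apply Proposition 3.4 to the tuples of distinct points with $x_\alpha\in\bigcap_{\nu\in I_\alpha}Y_\nu(p)$. There are finitely many such maps. Choose $r,\kappa_0,\varepsilon$ so that all these conclusions, and those of Proposition 3.1 for the $Y_\nu$, hold on $\{\|p-\bar p\|_r<\varepsilon\}$. Take $p\neq p'$ in this set and put

$$g=p'-p,\qquad p_s=p+sg,\qquad \lambda=\kappa_0\|g\|_r.$$

*Step 1: a velocity field for each $s$.* Fix $s\in[0,1]$ and $x\in\bigcup_\nu Y_\nu(p_s)$. Call a smooth curve $x(\sigma)$, defined near $s$, *admissible* if $x(s)=x$, $|\dot x(s)|\le\lambda$, and $x(\sigma)\in Y_\nu(p_\sigma)$ for every $\nu$ with $x\in Y_\nu(p_s)$. Let $V_s(x)$ be the closed convex hull of the velocities $\dot x(s)$ of admissible curves.

By (5), $V_s$ has nonempty compact values and has a $\lambda$-Lipschitz selection on any set of at most $2^k$ points. Proposition 2.4 gives a $\gamma\lambda$-Lipschitz selection on $\bigcup_\nu Y_\nu(p_s)$. Extend it to $\mathbb R^k$ by Kirszbraun's theorem, and compose it with the projection onto the ball of radius $\lambda$. We obtain a field in

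$$\mathcal V=\{v:\mathbb R^k\to\mathbb R^k\mid \sup|v|\le\lambda,\ \operatorname{Lip}v\le\gamma\lambda\}$$

that selects from $V_s$. The set $\mathcal V$ is compact and metrizable for locally uniform convergence.

*Step 2: the distance functions.* Put $\rho_\nu(s,x)=\operatorname{dist}(x,Y_\nu(p_s))$. This function is continuous by Proposition 3.1. Let $y\in Y_\nu(p_s)$ be nearest to $x$. For every admissible curve through $y$,

$$\rho_\nu(\sigma,x)\le|x-y(\sigma)|,\quad\text{with equality at }\sigma=s. \tag{9}$$

Thus $\rho_\nu(\sigma,x)\le\rho_\nu(s,x)+\lambda|\sigma-s|+o(|\sigma-s|)$ at every $s$. A continuous function with this property is $\lambda$-Lipschitz. Hence $\rho_\nu$ is Lipschitz in $(s,x)$, and so it is differentiable almost everywhere.

Let $(s,x)$ be a point of differentiability with $0<s<1$, and let $v\in\mathcal V$ select from $V_s$. We claim that

$$|\partial_s\rho_\nu(s,x)+\langle\nabla_x\rho_\nu(s,x),v(x)\rangle|\le\gamma\lambda\,\rho_\nu(s,x). \tag{10}$$

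If $\rho_\nu(s,x)=0$, both derivatives vanish. Otherwise $\nabla_x\rho_\nu(s,x)$ is the unit vector $\xi=(x-y)/|x-y|$. By (9), $\partial_s\rho_\nu(s,x)=-\langle\xi,\dot y(s)\rangle$ for every admissible curve. This equality extends to the closed convex hull $V_s(y)$, which contains $v(y)$. The left side of (10) therefore equals $|\langle\xi,v(x)-v(y)\rangle|$, and the claim follows.

*Step 3: integration.* For almost every $s$ and all $v\in\mathcal V$, define

$$\Psi(s,v)=\sum_\nu\int_{\mathbb R^k}\big(|\partial_s\rho_\nu+\langle\nabla_x\rho_\nu,v\rangle|-\gamma\lambda\rho_\nu\big)_+\,e^{-|x|}\,dx.$$

This function is measurable in $s$ and continuous in $v$. By Steps 1 and 2, $\Psi(s,\cdot)$ has a zero for almost every $s$. The measurable selection theorem [2, Chapter 8] gives a measurable map $s\mapsto v_s\in\mathcal V$ with $\Psi(s,v_s)=0$ almost everywhere. Then (10) holds with $v=v_s$ for almost every $(s,x)$.

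Let $H_s$ be the flow of $\dot x=v_s(x)$ with $H_0=\mathrm{id}$. By Gronwall's inequality, each $H_s$ is a bi-Lipschitz homeomorphism and

$$\|H_s-\mathrm{id}\|_{\rm Lip}\le\lambda+e^{\gamma\lambda}-1. \tag{11}$$

The maps $H_s^{-1}$ preserve null sets. By Fubini's theorem and (10), for almost every $x$ we have

$$\Big|\frac{d}{ds}\rho_\nu(s,H_s(x))\Big|\le\gamma\lambda\,\rho_\nu(s,H_s(x))\quad\text{for almost every }s.$$

Consequently,

$$e^{-\gamma\lambda}\rho_\nu(0,x)\le\rho_\nu(1,H_1(x))\le e^{\gamma\lambda}\rho_\nu(0,x).$$

By continuity this holds for every $x$. Since the sets are closed, $H_1(Y_\nu(p))=Y_\nu(p')$. As $\lambda\le2\kappa_0\varepsilon$, (11) gives the estimate in (8). ∎

**Remark 3.1.** Fix $p$ and choose $H=H_{p'}$ for each nearby $p'$. The maps $p'\mapsto H_{p'}(y)$, $y\in\mathcal F(p)$, are local upper Lipschitzian selections of $\mathcal F$ at $p$ in the sense of [30]. They have a common constant, and their graphs partition the graph of $\mathcal F$ over the neighborhood. The proof gives no explicit values for $r$ and $L$, and no bound on $r$ independent of $\bar p$.

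The next example adapts Whitney's cross-ratio argument. It shows that $H$ cannot be taken to be a $C^1$ diffeomorphism, even for a fixed feasible set and the Pareto order.

**Example 3.1.** Let $K=\mathbb R^3_+$ and $a=(1,1,-3)$. Let $\Delta$ be the triangle with vertices $0$, $(1,0,-1)$ and $(0,1,-1)$, and let $B\subset\mathbb R^3$ be the ball of radius $4$ about the origin. We minimize $p:B\to\mathbb R^3$ over $\Delta\cup[0,a]$, where $p$ is $C^1$-close to the identity.

If $x,x'\in\Delta$, or if $x\in[0,a]$ and $x'$ is feasible, then $x-x'$ lies in the closed cone $\{z\mid z_1+z_2+z_3\le0\}\cup\mathbb Ra$. This cone meets $K$ only at $0$. So the only possible dominance is that of a point $x\in\Delta$ by a point $ta$, and the first coordinate then gives $t=O(|x|)$.

Put $\Lambda=\nabla p(0)$ and $Q=\mathbb R_+a+\Lambda^{-1}K$. By linearization, points of $\Delta$ tending to $0$ in a direction interior to $Q$ are eventually dominated. Those tending to $0$ in a direction outside $Q$ are eventually efficient.

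The cone $Q$ meets the plane of $\Delta$ in a sector $\alpha\le x_2/x_1\le\beta$, where $\alpha=1/2$ and $\beta=2$ when $\Lambda=I$. The slopes $\alpha$ and $\beta$ are determined by the first and second columns of $\Lambda^{-1}$, respectively, and can be varied independently. The tangent cone of $S(p)$ at $0$ consists of $\mathbb R_+a$ and the two sectors with slopes $[0,\alpha]$ and $[\beta,\infty]$. At every other point, the tangent cone lies in a plane.

A $C^1$ diffeomorphism carrying $S(p)$ onto $S(p')$ must therefore fix $0$. It must also preserve, up to a permutation of the lines, the cross-ratio $\beta/\alpha$ of the four lines bounding the sectors. This ratio takes a continuum of values in every neighborhood of $p$. Hence $C^1$ stability fails on a nonempty open set of data. The same holds for $\mathcal F(p)=p(S(p))$.

We return to coderivatives. The following formula places no restriction on the dual vector. Only the nominal datum has to be generic, and the family of perturbations need not be.

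**Corollary 3.1.** *Let $X:P\rightrightarrows\mathbb R^k$ be definable over $\Bbbk$ with bounded values, let $\bar p$ be generic, and let $\bar y\in X(\bar p)$. There is a continuous linear map $A:P\to\mathbb R^k$ with the following property. Let $\theta\mapsto p_\theta\in P$ be defined on a Banach space, with $p_0=\bar p$. Suppose that a continuous linear map $T$ into $P$ satisfies $\|p_\theta-\bar p-T\theta\|_r=o(\|\theta\|)$ for every $r$. Then $G(\theta)=X(p_\theta)$ satisfies, for all $y^*\in\mathbb R^k$,*

$$\hat D^*G(0,\bar y)(y^*)=\begin{cases}\{(AT)^*y^*\},& -y^*\in\hat N(\bar y,X(\bar p)),\\ \emptyset,&\text{otherwise.}\end{cases} \tag{12}$$

*Proof.* By Propositions 3.2 and 3.3, $\bar y=\pi(\bar u)$ for some $\bar u\in Z(\bar p)$, where $Z$ is immersed and $\pi Z\subset X$. Choose an open ball $O\ni\bar u$, with rational center and radius, such that $\pi$ embeds $Z(\bar p)\cap O$. Put $X_0=\pi(Z\cap O)$.

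Transversality and the implicit function theorem give a continuous linear map $A$, independent of the family, and points

$$y(\theta)=\bar y+AT\theta+o(\|\theta\|)\in X_0(p_\theta).$$

Testing a Fréchet normal to $\operatorname{gph}G$ on the points $(\theta,y(\theta))$ and on $\{0\}\times X(\bar p)$ gives the inclusion "$\subset$" in (12).

Conversely, let $-y^*\in\hat N(\bar y,X(\bar p))$. Then $y^*$ is orthogonal to the tangent space of the manifold $X_0(\bar p)$ at $\bar y$. The proof of Theorem 3.1 applies to the pair $X,X_0$. It gives $H$ carrying their values at $\bar p$ onto their values at $p_\theta$, with $\|H-\mathrm{id}\|_{\rm Lip}=O(\|\theta\|)$.

For $y\in G(\theta)$, put $\delta=\|\theta\|+|y-\bar y|$, $z=H^{-1}(y)$ and $z_0=H^{-1}(y(\theta))$. The points $z\in X(\bar p)$ and $z_0\in X_0(\bar p)$ lie within $O(\delta)$ of $\bar y$. As $\delta\to0$,

$$y-y(\theta)=z-z_0+o(\delta),\qquad \langle y^*,z-\bar y\rangle\ge-o(\delta),\qquad \langle y^*,z_0-\bar y\rangle=o(\delta).$$

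Hence $\langle y^*,AT\theta\rangle-\langle y^*,y-\bar y\rangle\le o(\delta)$, which is the converse inclusion. ∎

Finally, we consider the conventional problem with operator constraints,

$$\operatorname{Min}_K\{f(x)\mid x\in\Omega,\ h(x)\in\Theta\},\qquad p=(f,h)\in P, \tag{13}$$

where $\Omega\subset B\subset\mathbb R^n$ and $\Theta$ are semialgebraic. We call a feasible $x$ *properly efficient* if there is $\delta>0$ such that $\operatorname{dist}(f(x)-f(x'),K)\ge\delta|f(x)-f(x')|$ for all feasible $x'$.

**Theorem 3.2.** *There is an open, dense and prevalent set of data $\bar p$ for (13) such that, for some $r,L$ depending on $\bar p$ and all $p,p'$ near $\bar p$, the following hold.*

(i) *One bi-Lipschitz homeomorphism $H_1$ of $\mathbb R^n$ carries the feasible set and the sets of efficient, weakly efficient, locally efficient and properly efficient solutions for $p$ onto the corresponding sets for $p'$.*

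(ii) *One bi-Lipschitz homeomorphism $H_2$ of $\mathbb R^m$ does the same for the images of these five sets under the objectives. In particular, $H_2(\mathcal F(p))=\mathcal F(p')$.*

(iii) *$\|H_i-\mathrm{id}\|_{\rm Lip}\le L\|p'-p\|_r$ for $i=1,2$.*

*Thus each of these ten sets $X(p)$ has constant homeomorphism type and Hausdorff dimension near $\bar p$. Its Hausdorff measures satisfy*

$$\mathcal H^\sigma(X(p'))\le(1+L\|p'-p\|_r)^\sigma\,\mathcal H^\sigma(X(p))\qquad\text{for all }\sigma\ge0.$$

*Proof.* Each set is described by a first-order formula, and it is bounded because $\Omega\subset B$. Apply Theorem 3.1 to the five subsets of $\mathbb R^n$ and to the five subsets of $\mathbb R^m$, and intersect the two resulting open sets. The last inequality follows from $\operatorname{Lip}H_i\le1+L\|p'-p\|_r$. ∎

**Remark 3.2.** Every compact smooth manifold without boundary is diffeomorphic to a smooth semialgebraic submanifold $\Omega\subset\operatorname{int}B$, for a suitable $n$ [4, Chapter 14]. Restriction to $\Omega$ has a linear right inverse that is bounded in every $C^r$ norm. Hence the conclusions of Theorem 3.2 hold on an open dense subset of $C^\infty(\Omega,\mathbb R^m)$, which is the setting of Smale [25], for all dimensions and all numbers of objectives. We do not assert that $H_2$ preserves the order, or that $H_1$ and $H_2$ conjugate the two objectives.
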